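# Coherence influx sets the exact worst-case washout exponent of quantum reservoirs with weak local swap noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum reservoir with unitary input encoding needs coherence influx to combine forgetting with a lasting signal, and the spectral radius of its Pauli transfer matrix (PTM) has been proposed as a measure of how fast it forgets. We determine how slowly it can forget in a model where these two quantities vary independently. At each step, each of $N$ qubits is swapped with probability $\gamma$ for an environment qubit of polarization $0<z<1$. The spectral radius is then $1-\gamma$, and the influx per qubit is $\gamma z$. We prove that, for fixed $z$, the longest washout time over all unitary encodings and inputs is $\gamma^{-1}e^{NE(z)+o(N)}$ as $N\to\infty$ and $\gamma\to0$, where $E$ is given by a single-qubit variational formula. For $z\le0.995$, the exponent is $E(z)=-\frac12\ln(1-z^2)$. For $z\ge0.99997$ it is strictly larger, so it is not analytic in the influx. The upper bound holds for every $\gamma$ and for arbitrary entangling encodings, while classical permutations attain the lower bound. The same exponent governs the worst asymptotic convergence rate, which the effective input-driven spectral radius therefore does not control.

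## I. Introduction

Quantum reservoir computing (QRC) [1] processes a time series with fixed quantum dynamics and a trained linear readout. It relies on the echo state property (ESP) [2, 3]: the influence of the initial state must be washed out.

Kobayashi, Tran and Nakajima [4] analyzed the ESP by separating a fixed channel from a unitary input encoding. They proved that the non-unital part of the channel, which they named *coherence influx*, is necessary for the nonstationary ESP. They also gave numerical evidence that the spectral radius of the PTM describes fading memory, and conjectured a convergence rate in terms of an effective spectral radius. This suggests that the influx supplies the signal while the spectral radius sets the forgetting time. We ask exactly how far that picture can fail.

Results on noisy computation give a qualitative answer. Under local depolarizing noise, unitary control preserves information only for a time logarithmic in $N$ [5, 6]. Non-unital noise can be used as a refrigerator, which permits exponentially long computations [7], and exponential upper bounds are also known [8]. The closest work in QRC is that of Baumann, Stein and Linnhoff-Popien [9]. They show that $k$ fresh qubits per step allow a memory of $e^{\Theta(k)}$ steps under depolarizing noise, and that amplitude damping allows a memory exponential in $N$. For their fresh-qubit model, they leave open the exact exponent and whether quantum codes beat classical ones. We answer the corresponding two questions for weak local swap noise.

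Our upper bound uses Gross's method of varying a norm exponent with time [10], in the range of reverse hypercontractivity [11]. It requires a nonlinear logarithmic Sobolev inequality of the kind introduced by Polyanskiy and Samorodnitsky [12]. Beigi [13] proved a quantum version for unital depolarizing noise and exponent 2, and noted that a non-unital version might require a convex envelope. We prove the non-unital inequality needed here by a reduction to diagonal states. Our lower bound builds on the refrigerator idea [7] and on algorithmic cooling [14]. It reaches the optimum by changing the way entropy is stored as the reservoir fills up.

We make the following contributions, all for the local swap model.

- We obtain the exact exponent of the worst-case washout time and convergence rate in the weak-noise limit.
- We evaluate it in closed form for $z\le0.995$ and prove that this form fails near $z=1$.
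- We show that the effective spectral radius can underestimate the forgetting time by the full exponential factor.
- We give a quantitative form of the necessity of coherence influx, valid for all $N$ and $\gamma$.

## II. Preliminaries

### A. Pauli transfer matrix and local swap noise

Let $d=2^N$. At each step the state $\varrho$ is mapped to $\mathcal E(U(\mathbf u)\varrho U(\mathbf u)^\dagger)$, where $\mathcal E$ is a fixed channel and $U(\mathbf u)$ encodes the input $\mathbf u$. The vector of non-identity Pauli expectations then evolves as
$$\mathbf r'=WR(\mathbf u)\mathbf r+\mathbf b .$$
Here $R(\mathbf u)$ is orthogonal and $\mathbf b$ is the coherence influx. We write $\rho(\cdot)$ for the spectral radius. The effective spectral radius $\rho_{\rm eff}$ of [4] is the geometric mean of $\rho(WR(\mathbf u_t))$ along the input sequence.

**Definition II.1 (Local swap noise).** For $0<\gamma<1$ and $0<z<1$, put
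$$q=\frac{1+z}2,\qquad p=\frac{1-z}2,\qquad \sigma=\operatorname{diag}(q,p),\qquad\beta=\operatorname{artanh}z .$$
The channel $\mathcal E$ replaces each qubit by $\sigma$ independently with probability $\gamma$. Its PTM is
$$\begin{pmatrix}1&0&0&0\\0&1-\gamma&0&0\\0&0&1-\gamma&0\\ \gamma z&0&0&1-\gamma\end{pmatrix}^{\otimes N}.\tag{1}$$

Thus $\rho(W)=1-\gamma$ for all $N$ and $z$, and $z$ is the influx per qubit divided by $1-\rho(W)$.

### B. Echo state property and washout

**Definition II.2 (Worst-case washout).** Let $\eta_n$ be the supremum of $\frac12\|\varrho_n-\varrho_n'\|_1$ over all pairs of initial states and all sequences of $n$ encoding unitaries, the same sequence being applied to both states. The worst-case *washout time* and *convergence rate* are
$$T=\min\{n:\eta_n\le1/2\},\qquad \hat\rho=\lim_{n\to\infty}\eta_n^{1/n}.$$

Equivalently, $\eta_n$ is the largest norm of a product of $n$ maps $WR(\mathbf u)$, acting on traceless Hermitian matrices with the trace norm. Hence $\eta_n$ is non-increasing and submultiplicative, and $\hat\rho$ is a joint spectral radius. All qubits are replaced at once with probability $\gamma^N$, so $\eta_1\le1-\gamma^N$. Every encoding therefore has the traditional ESP, and only the time scale is in question.

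Logarithms are natural. We write $S(\cdot)$ for the von Neumann entropy and $D(\cdot\|\cdot)$ for the relative entropy.

## III. Main results

### A. The washout exponent

A bit has *bias* $x\in\mathbb R$ if it equals 1 with probability $r=r(x)=(1-\tanh x)/2$. Its entropy is
$$H(x)=\ln(2\cosh x)-x\tanh x=\ln2-\int_0^xy\operatorname{sech}^2y\,dy .$$
For $\theta>0$, put
$$g_\theta(x)=p(1-r)(e^{2\theta x}-1)+qr(e^{-2\theta x}-1)=\frac{\sinh(\theta x)\sinh((1+\theta)x-\beta)}{\cosh\beta\,\cosh x}.\tag{2}$$
In a long block of bias $x$, a bit flip changes the entropy by about $\pm2x$. The function $g_\theta$ is the growth rate, per bit, of the exponential moment of this change.

**Definition III.1 (Washout exponent).** A *profile* is a finitely supported probability measure $\nu$ on $\mathbb R$, and $\nu(f)$ denotes the mean of $f$. Define
$$S_\theta=\inf\{\nu(H):\nu(g_\theta)\le0\},\qquad E(z)=\int_0^\infty(\ln2-S_\theta)\,d\theta .\tag{3}$$

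**Theorem III.2 (Exact worst-case washout).** *Fix $0<z<1$ and write $E=E(z)$.*

1. *For all $N\ge1$ and $0<\gamma<1$,*
$$\frac{\gamma}{2(1-\hat\rho)}\le\gamma T\le C\ln(N+1)\exp\!\big(NE+C\sqrt{NE}\big).\tag{4}$$
*The constant $C$ depends only on $z$, and one constant serves for all $z\le0.995$.*
2. *For every $\varepsilon>0$ there are $\gamma_1>0$ and $N_1$ such that, for all $\gamma\le\gamma_1$ and $N\ge N_1$,*
$$\gamma T\ge e^{N(E-\varepsilon)},\qquad\frac\gamma{1-\hat\rho}\ge e^{N(E-\varepsilon)} .$$
*Both bounds are achieved by encodings that permute the computational basis. For the first, a binary encoding consisting of the identity and one permutation suffices.*

*Consequently, along every sequence with $N\to\infty$ and $\gamma\to0$,*
$$\lim\frac1N\ln(\gamma T)=\lim\frac1N\ln\frac{\gamma}{1-\hat\rho}=E(z).$$

Superposition and entanglement therefore do not improve the exponent. The encodings here are unrestricted unitaries, and we make no claim about their circuit complexity.

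### B. Closed form and its breakdown

**Theorem III.3 (Evaluation of the exponent).** *Let $E_0(z)=-\frac12\ln(1-z^2)=D(I/2\,\|\,\sigma)$. Then $E_0(z)\le E(z)<\infty$ for $0<z<1$, and:*

1. *$E(z)=E_0(z)$ for $z\le0.995$;*
2. *$E(z)>E_0(z)$ for $z\ge0.99997$;*
3. *$E(z)-E_0(z)\to0$ as $z\to1$.*

*In particular, $E$ is not real analytic on $(0,1)$.*

Up to a subexponential factor, $e^{-NE_0}$ is the probability that $N$ environment bits contain as many ones as zeros. In the first regime, the best encoding protects a bit until a fluctuation of this size exhausts the cooling supplied by the influx. In the second regime it does strictly better by storing entropy unevenly among the qubits.

### C. Effective spectral radius

The conjecture in [4] has two clauses: a nontrivial encoding with convergent products exists when $\rho(W)<1$, and the convergence is $O(\rho_{\rm eff}^{\,t})$. The next result shows how far the second clause fails when it is applied to an arbitrary encoding with convergent products. It does not affect the first.

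**Corollary III.4 (Failure of the rate formula).** *Fix $0<z<1$ and $\varepsilon>0$. For all sufficiently small $\gamma$ and large $N$, there are a finite unitary encoding and a periodic input with $\rho_{\rm eff}\le\sqrt{1-\gamma}$ and*
$$1-\gamma e^{-N(E(z)-\varepsilon)}\le\lim_{t\to\infty}\|WR(\mathbf u_t)\cdots WR(\mathbf u_1)\|^{1/t}<1 .$$

By (4), the exponent cannot be increased.

### D. Quantitative necessity of coherence influx

**Theorem III.5 (Signal bound).** *For $0<z<1$ there is $A=A(z)<\infty$, with $A\le201$ when $z\le0.995$, such that for all $N$, $\gamma$, encodings, inputs and initial states,*
$$D(I/d\,\|\,\varrho_n)\le NE(z)+\frac{N\ln2}{e^{\gamma n/A}-1}\qquad(n\ge1).\tag{5}$$
*Every traceless observable $O$ with $\|O\|\le1$ therefore satisfies $\limsup_n|\operatorname{tr}O\varrho_n|\le\sqrt{2NE(z)}$. For $z\le0.995$, the identity encoding attains equality in (5) as $n\to\infty$.*

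One number thus bounds both the signal and the logarithm of the slowdown. If $z\ll N^{-1/2}$, every normalized output signal vanishes. If $z=O(N^{-1/2})$, then (4) gives $T=O(\gamma^{-1}\ln N)$, as for depolarizing noise.

**Remark III.6 (Additional dephasing).** All results remain true if the two transverse entries $1-\gamma$ in (1) are replaced by any $\lambda\in[0,1-\gamma]$. This covers thermal relaxation with $T_2\le T_1$. The new channel is a mixture of $\mathcal E$ preceded by strings of $Z$ gates, so the upper bounds follow by convexity. The lower bounds use only diagonal states. For $T_1<T_2\le2T_1$, which includes generalized amplitude damping without extra dephasing, Theorem III.2(2) still holds, but we do not prove a matching upper bound.

## IV. Conclusions

For weak local swap noise with $z\le0.995$, the worst-case washout time is
$$T=\frac{(1-z^2)^{-N/2}\,e^{o(N)}}{1-\rho(W)} .$$
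The spectral radius sets the unit of time, and the coherence influx sets the exponent. For $0.995<z<1$, the exponent is given by (3). No washout guarantee that depends only on the fixed channel can have a smaller exponent in this limit. The exact exponents at fixed $\gamma$ and for $T_2>T_1$ remain open.

## Appendix A: Preparation for the proofs

Throughout, $s=1+\theta$ and $x_*=\beta/s$. By (2), $g_\theta$ is negative exactly on $(0,x_*)$ and vanishes at both endpoints. Hence $S_\theta\le H(x_*)<\ln2$. By adding a small mass at $x_*/2$, the infimum in (3) can be approached by profiles with $\nu(g_\theta)<0$.

The function $g_\theta(x)$ is convex in $\theta$ and vanishes at $\theta=0$. Thus $g_\theta(x)/\theta$ is non-decreasing in $\theta$, and so is $S_\theta$.

We use the Langevin function $L(y)=\coth y-1/y=\frac d{dy}\ln\frac{\sinh y}y$ and the standard bounds
$$0\le L'(y)\le\tfrac13,\qquad L(y)\le\min\Big\{\frac y3,\ \tanh y,\ \frac y{1+y}\Big\}\qquad(y>0).$$

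**Lemma A.1 (Supporting line).** *Let*
$$\kappa_\theta=\sup_{0<x<x_*}\frac{-g_\theta(x)}{H(x)-S_\theta}.$$
*Then $\kappa_\theta$ is Borel in $\theta$, $0<\kappa_\theta\le\theta s$, and*
$$g_\theta(x)\ge\kappa_\theta\,(S_\theta-H(x))\qquad\text{for all }x\in\mathbb R.\tag{6}$$

*Proof.* The supremum may be taken over rational values of $x/x_*$, which gives measurability.

Let $0<x<x_*$ and $\delta=x_*-x$. With $x$ and $\delta$ fixed, consider
$$\varphi(v)=\frac{\sinh(v\delta)\cosh((v-1)x)}{v\cosh(vx_*)},\qquad v\ge1 .$$
Its logarithmic derivative is
$$\delta L(v\delta)+x\tanh((v-1)x)-x_*\tanh(vx_*)\le0 .$$
So $\varphi(s)\le\varphi(1)$. Together with $\sinh\theta x\le\theta x\cosh\theta x$, this gives
$$-g_\theta(x)\le\frac{\theta s\,x\sinh\delta}{\cosh x\cosh x_*}=\theta s\,x\,(\tanh x_*-\tanh x)\le\theta s\,(H(x)-H(x_*)).$$
Since $S_\theta\le H(x_*)$, we obtain $\kappa_\theta\le\theta s$.

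Inequality (6) holds on $(0,x_*)$ by definition. At any other point $x'$ we have $g_\theta(x')\ge0$. Take $x\in(0,x_*)$, and the profile with masses proportional to $g_\theta(x')$ at $x$ and to $-g_\theta(x)$ at $x'$. It has $\nu(g_\theta)=0$, so $\nu(H)\ge S_\theta$. This reads
$$g_\theta(x')\ge\frac{-g_\theta(x)}{H(x)-S_\theta}\,(S_\theta-H(x')).$$
Letting the ratio tend to $\kappa_\theta$ proves (6). ∎

**Lemma A.2 (When a single bias is optimal).**

1. *$S_\theta=H(x_*)$ if $\beta\le3$ or $\theta\ge\sqrt{1+2\beta}$.*
2. *If $\beta\ge5.5$, then $S_\theta<H(x_*)$ for all $\theta$ in a neighborhood of $1/2$.*
3. *There is $A=A(z)<\infty$ with $\kappa_\theta\ge\theta s/A$ for all $\theta>0$. For $\beta\le3$ one can take $A=2\cosh^2\beta$.*

*Proof.* The equality $S_\theta=H(x_*)$ is equivalent to
$$g_\theta(x)\ge K\,(H(x_*)-H(x))\ \text{ for all }x,\qquad K=-\frac{g_\theta'(x_*)}{H'(x_*)}=\frac{s\sinh(\theta x_*)\cosh x_*}{x_*\cosh\beta}.\tag{7}$$
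Indeed, averaging (7) over a profile gives $S_\theta\ge H(x_*)$. Conversely, if $S_\theta=H(x_*)$, then (6) is an equality at $x_*$, which forces $\kappa_\theta=K$.

Since $H$ is even and $g_\theta(-x)\ge g_\theta(x)$ for $x\ge0$, it suffices to consider $x>0$. For $x\ge x_*$, inequality (7) always holds, because
$$H(x_*)-H(x)\le\frac{x\sinh(x-x_*)}{\cosh x\cosh x_*},\qquad\sinh(s(x-x_*))\ge s\sinh(x-x_*),\qquad\frac{\sinh\theta x}{x}\ge\frac{\sinh\theta x_*}{x_*}.$$

For $0<x<x_*$, put $\delta=x_*-x$. Let $\bar y$ be the mean of the probability density proportional to $\operatorname{sech}^2y$ on $[x,x_*]$. Then (7) becomes
$$\Lambda:=x_*\,\frac{\sinh s\delta}{s\sinh\delta}\,\frac{\sinh\theta x}{\sinh\theta x_*}\le\bar y .\tag{8}$$
As $e^{2y}\operatorname{sech}^2y$ is increasing, $\bar y$ is at least the mean of the density proportional to $e^{-2y}$ on the same interval. That is,
$$\bar y\ge x+\tfrac\delta2(1-L(\delta)).\tag{9}$$
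Moreover,
$$\Lambda=xe^J,\qquad J=\int_0^{\theta\delta}[L(\delta+y)-L(\theta x+y)]\,dy .$$

*Part 1.* If $\theta x\ge\delta$, then $J\le0$ and (8) holds. Assume $\theta x<\delta$.

Suppose first that $\beta\le3$, and put $w=3-\delta$. Then $x<w$ and $\theta\le(w-x)/(x+\delta)$, so
$$J\le\frac{\theta\delta^2}3\le\frac{(w-x)\delta^2}{3(x+\delta)} .$$
By (9), $\bar y\ge x+\delta w/6$. Using $\ln(1+v)\ge2v/(2+v)$, we get
$$\ln\frac{\bar y}x\ge\frac{\delta w/6}{x+\delta w/12}.$$
It is therefore enough to show that
$$2\delta x\Big(1-\frac xw\Big)+\frac{(w-x)\delta^2}6\le x+\delta .$$
We have $\delta w\le9/4$, and $\sqrt v(1-v)\le1/2$ on $[0,1]$. The first term is thus at most $\frac32\sqrt{\delta x}\le x+\frac9{16}\delta$, and the second is at most $\frac38\delta$. This proves (8).

Suppose next that $\theta\ge\sqrt{1+2\beta}$, which means $s\ge2+2x_*$. Then
$$\Lambda=\frac{x_*}s\cdot\frac{\cosh\theta\delta+\coth\delta\,\sinh\theta\delta}{\cosh\theta\delta+\coth(\theta x)\sinh\theta\delta}\le\frac{x_*}s\le x+\frac\delta{2+2\delta}\le\bar y,$$
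where the last step uses (9).

*Part 2.* Take $\theta=1/2$ and $x=1$, so that $x_*\ge11/3$. From $\sinh s\delta\ge e^{\theta\delta}\sinh\delta$ and $\sinh\theta x_*\le e^{\theta x_*}/2$ we get
$$\Lambda\ge\frac{x_*}s(1-e^{-2\theta x})\ge\frac{22}9(1-e^{-1})>1.54 .$$
On the other hand, $\bar y$ is at most the corresponding mean over $[1,\infty)$, which is $H(1)/(1-\tanh1)<1.533$. So (8) fails, and by continuity it fails for nearby $\theta$.

*Part 3.* Taking $x=x_*/2$ in the definition of $\kappa_\theta$ gives
$$\kappa_\theta\ge\frac{\theta\beta^2}{4s\cosh^2\beta\,(\ln2-S_\theta)} .$$
Where Part 1 applies, $s^2(\ln2-S_\theta)\le s^2x_*^2/2=\beta^2/2$. The remaining values of $\theta$ form a bounded set, on which $s^2(\ln2-S_\theta)$ is bounded. ∎

Let $a_i=|0\rangle\langle1|$ act on qubit $i$, and let $\mathcal D[B]\varrho=B\varrho B^\dagger-\frac12\{B^\dagger B,\varrho\}$. Comparison with (1) shows that $\mathcal E=e^{\tau\mathcal L}$, where $\tau=-\ln(1-\gamma)\ge\gamma$ and
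$$\mathcal L=\sum_{i=1}^N\Big(q\,\mathcal D[a_i]+p\,\mathcal D[a_i^\dagger]+\tfrac14\mathcal D[Z_i]\Big).\tag{10}$$
The next lemma extends (6) to all entangled states.

**Lemma A.3 (Entropy inequality).** *For every positive definite $N$-qubit state $\omega$ and every $\theta>0$,*
$$\operatorname{tr}\big[\omega^{-\theta}\mathcal L(\omega^{1+\theta})\big]\ge\kappa_\theta\,\big(NS_\theta-S(\omega)\big).$$

*Proof.* We take matrix elements in an eigenbasis of $\omega$, with eigenvalues $\omega_j$. In a term indexed by $(j,k)$, write $u=\omega_j$, $v=\omega_k$ and $e^{2x}=u/v$. For every $B$,
$$\operatorname{tr}\big[\omega^{-\theta}\mathcal D[B](\omega^{s})\big]=\sum_{j,k}|B_{jk}|^2\,v\big((v/u)^\theta-1\big).\tag{11}$$
Let $\Delta_i\omega=(\omega+Z_i\omega Z_i)/2$ and $\Delta=\Delta_1\cdots\Delta_N$.

*Step 1: the damping terms.* By (2) and (11), the first two terms of (10) at site $i$ contribute $\sum_{j,k}|(a_i)_{jk}|^2(u+v)g_\theta(x)$. The weights $|(a_i)_{jk}|^2(u+v)$ sum to $\operatorname{tr}\omega\{a_i,a_i^\dagger\}=1$. By (6), the contribution is at least $\kappa_\theta(S_\theta-Q_i(\omega))$, where
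$$Q_i(\omega)=\sum_{j,k}|(a_i)_{jk}|^2(u+v)H(x).$$

This is a quasi-entropy in the sense of Petz [15], and it is concave in $\omega$. To see this, note that
$$(u+v)H(x)=(u+v)\ln(u+v)-u\ln u-v\ln v=\int_0^\infty\frac{uv}{v+yu}\min\{1,1/y\}\,dy .$$
Entrywise minimization gives
$$\sum_{j,k}|(a_i)_{jk}|^2\frac{uv}{v+yu}=\min_B\operatorname{tr}\omega\big[BB^\dagger+y^{-1}(a_i-B)^\dagger(a_i-B)\big],$$
which is a minimum of linear functions of $\omega$.

Conjugating $\omega$ by any $Z_l$ leaves $Q_i$ unchanged, so concavity gives $Q_i(\omega)\le Q_i(\Delta\omega)$. For the diagonal state $\Delta\omega$, the quantity $Q_i$ is the Shannon entropy of bit $i$ conditioned on all other bits. By the chain rule, these entropies sum to at most $S(\Delta\omega)$. The damping terms therefore contribute at least
$$\kappa_\theta\big(NS_\theta-S(\Delta\omega)\big).\tag{12}$$

*Step 2: the dephasing terms.* Put $\omega'=Z_i\omega Z_i$. Symmetrizing (11) in $j$ and $k$, the last term of (10) at site $i$ contributes
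$$\frac12\sum_{j,k}|(Z_i)_{jk}|^2\sqrt{uv}\,\sinh(sx)\sinh(\theta x).$$
Since $\sinh(sx)\sinh(\theta x)\ge\theta s\,x\sinh x$, this is at least
$$\frac{\theta s}8\sum_{j,k}|(Z_i)_{jk}|^2(u-v)\ln\frac uv=\frac{\theta s}8\operatorname{tr}(\omega-\omega')(\ln\omega-\ln\omega').$$

Let $B=(\omega-\omega')/2$ and $f(y)=-S(\Delta_i\omega+yB)$ for $|y|\le1$. The function $f$ is even, and the last trace equals $4f'(1)$. With $G_\lambda=(\lambda+\Delta_i\omega+yB)^{-1/2}$, the resolvent formula for the logarithm gives
$$f''(y)=\int_0^\infty\operatorname{tr}(G_\lambda BG_\lambda)^2\,d\lambda,\qquad f^{(4)}(y)=6\int_0^\infty\operatorname{tr}(G_\lambda BG_\lambda)^4\,d\lambda\ge0 .$$
As $f'(0)=f'''(0)=0$, the function $f'$ is convex on $[0,1]$ and $f'(1)\ge2(f(1)-f(0))$. Site $i$ thus contributes at least
$$\theta s\,\big(S(\Delta_i\omega)-S(\omega)\big)=\theta s\,D(\omega\|\Delta_i\omega).$$

With $\Delta_{<i}=\Delta_1\cdots\Delta_{i-1}$, telescoping and data processing give
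$$S(\Delta\omega)-S(\omega)=\sum_iD(\Delta_{<i}\omega\,\|\,\Delta_{<i}\Delta_i\omega)\le\sum_iD(\omega\|\Delta_i\omega).$$
Because $\theta s\ge\kappa_\theta$, the dephasing terms contribute at least $\kappa_\theta(S(\Delta\omega)-S(\omega))$. Adding (12) proves the lemma. ∎

## Appendix B: Proofs of theorems

### 1. Proof of Theorem III.3

Since $\frac d{ds}[s\ln\cosh(\beta/s)]=H(\beta/s)-\ln2$, we have
$$\int_0^\infty(\ln2-H(x_*))\,d\theta=\ln\cosh\beta=E_0 .$$
Put $\theta_\beta=\sqrt{1+2\beta}$. By Lemma A.2(1),
$$0\le E-E_0=\int_0^{\theta_\beta}(H(x_*)-S_\theta)\,d\theta\le\theta_\beta\,H\Big(\frac{\theta_\beta-1}2\Big).$$
The right side is finite and tends to zero as $\beta\to\infty$. By Lemma A.2, the integral vanishes for $\beta\le3$ and is positive for $\beta\ge5.5$. Finally, $\tanh3>0.995$ and $\tanh5.5<0.99997$. ∎

### 2. Proof of Theorem III.5

Interpolate the trajectory by a state $\varrho(t)$ that follows $\dot\varrho=\mathcal L\varrho$ and is conjugated by the encoding unitaries at multiples of $\tau$. Its spectrum is continuous in $t$, and $\varrho(t)$ is positive definite for $t>0$. Define
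$$F(t,\theta)=s\ln\operatorname{tr}\varrho(t)^{1/s}\ge0,\qquad\omega=\frac{\varrho(t)^{1/s}}{\operatorname{tr}\varrho(t)^{1/s}} .$$
The unitaries do not change $F$. Between them, differentiation gives
$$\partial_\theta F=S(\omega),\qquad\partial_tF=\operatorname{tr}[\omega^{-\theta}\mathcal L(\omega^s)].$$

For $t_0,\theta_0>0$, consider the locally Lipschitz curve
$$t(\theta)=t_0+\int_{\theta_0}^\theta\frac{d\theta'}{\kappa_{\theta'}} .$$
Lemma A.2(3) gives $t(\infty)-t_0\le A\ln(1+1/\theta_0)$. By Lemma A.3, for almost every $\theta$,
$$\frac d{d\theta}\big[F(t(\theta),\theta)-\theta\ln d\big]\ge-N(\ln2-S_\theta).$$
As $\theta\to\infty$, the bracket tends to
$$\ln d+\frac1d\operatorname{tr}\ln\varrho(t(\infty))=-D\big(I/d\,\|\,\varrho(t(\infty))\big).$$
Integration shows that this relative entropy is at most $NE+\theta_0\ln d$.

Given $t>0$ and any $\theta_0>1/(e^{t/A}-1)$, we can choose $t_0>0$ so that $t(\infty)=t$. Hence
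$$D(I/d\,\|\,\varrho(t))\le NE+\frac{N\ln2}{e^{t/A}-1}.\tag{13}$$
Taking $t=n\tau\ge n\gamma$ proves (5). For $z\le0.995$ we have $A=2/(1-z^2)\le201$.

The bound on observables follows from Pinsker's inequality. Under the identity encoding, $\varrho_n\to\sigma^{\otimes N}$ and the left side of (5) tends to $NE_0$, which equals $NE$ for $z\le0.995$. ∎

### 3. Proof of Theorem III.2(1)

Inequality (13) controls the mean of the logarithms of the eigenvalues. We now control their variance.

Write $D(t)=D(I/d\,\|\,\varrho(t))$. Let $\mathcal V(t)$ be the variance of $\ln\varrho_j$ when the eigenvalue $\varrho_j$ of $\varrho(t)$ is chosen uniformly. With $y=\ln(\varrho_k/\varrho_j)$,
$$-\dot D=\frac1d\operatorname{tr}\varrho^{-1}\mathcal L\varrho\ge\frac1d\sum_{i,j,k}|(a_i)_{jk}|^2\Big(\frac{\cosh(y+\beta)}{\cosh\beta}-1\Big).$$
We have dropped the dephasing terms, which are non-negative by symmetry in $j$ and $k$. Next,
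$$\cosh(y+\beta)\ge1+\frac{y^2}4-\frac{\beta^2}2\ge2-\cosh\beta+\frac{y^2}4,\qquad1-\frac1{\cosh\beta}\le\ln\cosh\beta\le E .$$
Since $\|a_i\|_F^2=d/2$, it follows that
$$-\dot D\ge\frac1{4d\cosh\beta}\sum_i\|[a_i,\ln\varrho]\|_F^2-NE .$$

Expand $\ln\varrho=\sum_Pc_PP$ in Pauli strings. Then
$$\frac1d\|[a_i,\ln\varrho]\|_F^2=\frac1{4d}\big(\|[X_i,\ln\varrho]\|_F^2+\|[Y_i,\ln\varrho]\|_F^2\big)\ge\sum_{P:\,P_i\ne I}c_P^2 .$$
As $\mathcal V=\sum_{P\ne I}c_P^2$, we obtain
$$-\dot D\ge\frac{\mathcal V}{4\cosh\beta}-NE .\tag{14}$$

Put $t_1=A\ln(N+1)$ and $B=NE+1$. By (13), $0\le D(t)\le B$ for $t\ge t_1$. Integrating (14) gives
$$\int_{t_1}^{t_1+1}\mathcal V\,dt\le8B\cosh\beta .$$
For any two trajectories there is therefore a common time in this interval at which both variances are at most $16B\cosh\beta$. By Chebyshev's inequality, each state then has at least $3d/4$ eigenvalues that are at least $c/d$, where
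$$c=\exp\big(-B-8\sqrt{B\cosh\beta}\big).$$

The two corresponding spectral subspaces intersect in dimension at least $d/2$. Both states dominate $c/d$ times the projector onto the intersection, so their trace distance is at most $1-c/2$. It cannot increase afterwards.

Thus $\eta_n\le1-c/2$ for $n=\lceil(t_1+1)/\gamma\rceil$. Submultiplicativity over $\lceil2/c\rceil$ such intervals gives $\gamma T\le3(t_1+2)/c$, which implies the right inequality of (4). The left one follows from $\hat\rho\le2^{-1/T}\le1-1/(2T)$. ∎

### 4. Proof of Theorem III.2(2)

We store one bit in the majority of a small block and use all qubits to store the entropy produced by the noise. We may assume $4\varepsilon<E$, and we prove the claim with $4\varepsilon$ in place of $\varepsilon$. All constants, including those implicit in $O(\cdot)$, depend only on $z$ and $\varepsilon$.

*Step 1: a potential.* The integrand of (3) is non-increasing and integrable. Choose $\alpha>0$ and $M$ such that $\alpha\sum_{l=1}^M(\ln2-S_{l\alpha})>E-\varepsilon$. For $\xi>0$, put
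$$h_-=S_\alpha+\xi,\qquad h_+=\ln2-\xi,\qquad V(h)=\alpha\sum_{l=1}^M(h-S_{l\alpha}-2\xi)_+ .$$
Fix $\xi$ so small that $h_-<h_+$ and $V(h_+)>E-2\varepsilon$. Note that $V(h_-)=0$.

*Step 2: a profile for each entropy.* We claim that there are $\zeta,c>0$ and $X\ge1$ such that every $h\in[h_-,h_+]$ has a profile $\nu_h$ on $[-X,X]$ with
$$\zeta H(1)+(1-\zeta)\nu_h(H)=h$$
and
$$\zeta g_{l\alpha}(\pm1)+(1-\zeta)\nu_h(g_{l\alpha})\le-c\quad\text{whenever }1\le l\le M\text{ and }S_{l\alpha}+\xi\le h .\tag{15}$$

For each $l$, fix a profile $\nu^l$ with $\nu^l(H)<S_{l\alpha}+\xi/2$ and $\nu^l(g_{l\alpha})<0$. Then $\nu^l(g_{k\alpha})<0$ for all $1\le k\le l$. Given $h$, take the largest $l$ allowed in (15), and mix $\nu^l$ with the point mass at $0$ to obtain the required entropy.

For small $\zeta$, the required value of $\nu_h(H)$ is within $\xi/2$ of $h$. The mixture therefore exists, and $\nu^l$ has weight at least $\xi/2$ in it. Since $g_\theta(0)=0$, the values $\nu_h(g_{l\alpha})$ in (15) are bounded above by a negative constant independent of $h$ and $\zeta$. Decreasing $\zeta$ proves the claim.

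Now choose positive constants $\chi$, $\gamma_0<1$ and $\mu$, in this order, so that
$$\chi<\frac\zeta4,\quad2X\chi\le\frac\xi2,\qquad2\gamma_0^{\chi}\le e^{-E},\qquad3\mu\le\frac\xi2,\quad3M\alpha\mu\le\frac{c\gamma_0}4 .$$
Call the numbers $h_-+k\mu$, for $k=0,1,\dots$, *levels*.

*Step 3: the permutation.* For each level $h\le h_+$, partition the qubits into blocks. The *label block* always consists of the first $\lfloor\zeta N\rfloor$ qubits. For each $x$ in the support of $\nu_h$, there is a further block of size $(1-\zeta)\nu_h(\{x\})N+O(1)$, with assigned bias $x$.

For $b\in\{0,1\}$, assign bias $(-1)^b$ to the label block. Let $\mathcal C(h,b)$ be the set of strings in which each block of size $m$ and assigned bias $x$ contains $\lfloor m\,r(x)\rfloor$ ones. Then
$$|\mathcal C(h,b)|=e^{Nh+O(\ln N)} .$$
Since $r(1)<1/8$, the majority of the label block is $b$ for large $N$, even after $\chi N$ bit flips.

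The empirical entropy of a string with respect to a partition is the average over blocks, weighted by size, of the binary entropy of the fraction of ones. Let $\operatorname{ent}(y)$ be its minimum over the finitely many partitions above. By counting block weights, at most $N^{O(1)}e^{Nv}$ strings have $\operatorname{ent}(y)\le v$.

Let $h(y)$ be the least level that is at least $\operatorname{ent}(y)+\mu$. Let $b(y)$ be the majority of the label block, with ties broken arbitrarily. For large $N$, each level $h\le h_+$ and each $b$,
$$\#\{y:h(y)\le h\}\le N^{O(1)}e^{N(h-\mu)}<|\mathcal C(h,b)| .$$
Treating the strings in order of increasing level, we can therefore choose distinct images
$$\pi(y)\in\mathcal C(h(y),b(y))\qquad\text{for all }y\text{ with }h(y)\le h_+ .$$
Extend $\pi$ arbitrarily to a permutation of $\{0,1\}^N$.

Let $\gamma\le\gamma_1:=\gamma_0/4$, and let $j$ be the least integer with $\gamma':=1-(1-\gamma)^j\ge\gamma_0/2$. Then $\gamma'\le\gamma_0$ and $j\ge\gamma_0/(2\gamma)\ge2$. A *round* consists of one step with encoding $\pi$, followed by $j-1$ steps with the identity. It applies $\pi$ and then swap noise of strength $\gamma'$.

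*Step 4: one round.* Suppose that the noise acts on a string in $\mathcal C(h,b)$ and produces $y$. Write $h'=h(y)$. Call the round *good* if at most $\chi N$ bits flip. The probability that it is not good is at most $2^N\gamma_0^{\chi N}\le e^{-NE}$.

Let $Y$ be the sum of $2x$ over all flips $0\to1$ and of $-2x$ over all flips $1\to0$, where $x$ is the assigned bias of the flipped bit. The binary entropy is concave and has slope $2x$ at $r(x)$, so $\operatorname{ent}(y)\le h+Y/N+O(1/N)$. For large $N$, this gives
$$h'\le\max\{h_-,\ h+Y/N+3\mu\}.\tag{16}$$
In a good round, $b(y)=b$ and $h'\le h+\xi$.

A zero flips with probability $\gamma'p$, and a one with probability $\gamma'q$. Independence, $1+v\le e^v$, (2) and (15) give
$$\mathbb E\,e^{l\alpha Y}\le e^{-c\gamma'N+O(1)}\qquad\text{for the indices }l\text{ in (15)}.\tag{17}$$

Suppose the round is good and $V(h')>0$. Let $l$ be the largest index with $h'>S_{l\alpha}+2\xi$. Then $h'>h_-$ and $h>S_{l\alpha}+\xi$, so (17) applies to $l$. By (16),
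$$V(h')=\alpha\sum_{k\le l}(h'-S_{k\alpha}-2\xi)\le V(h)+l\alpha\,(Y/N+3\mu).$$
Summing over the possible $l$ shows that, for large $N$,
$$\mathbb E\big[e^{NV(h')}\mathbf 1_{\rm good}\big]\le1+Me^{NV(h)}e^{-c\gamma_0N/4+O(1)}\le1+e^{NV(h)} .\tag{18}$$

*Step 5: the washout time.* Start from a string $y_b$ with $\pi(y_b)\in\mathcal C(h_-,b)$, and assign it the initial level $h_-$. Follow the process $e^{NV(h)}$. Stop it with value zero if a round is not good, and otherwise stop it when the level first exceeds $h_+$. By (18), its mean after $n$ rounds is at most $n+1$.

By Markov's inequality and a union bound, the probability of stopping within $n$ rounds is at most
$$ne^{-NE}+(n+1)e^{-NV(h_+)} .$$
For $n=\lfloor e^{N(E-3\varepsilon)}\rfloor$ this tends to zero. If the process has not stopped, the label is still $b$. The states started from $y_0$ and $y_1$ thus have trace distance greater than $1/2$ after $n$ rounds. Hence
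$$\gamma T\ge\gamma jn\ge\gamma_0n/2\ge e^{N(E-4\varepsilon)}$$
for large $N$.

*Step 6: the convergence rate.* To turn this long transient into an eigenvalue without losing a factor $d$, we average to a matrix of polynomial rank.

Let $\Gamma$ be the group of qubit permutations that preserve every block of every partition. It preserves each $\mathcal C(h,b)$ and has $m=N^{O(1)}$ orbits on strings. Steps 4 and 5 remain valid if $\pi$ is replaced in each round by $\phi\circ\pi$, for arbitrary $\phi\in\Gamma$.

Let $P_\phi$ be the action of such a round on traceless diagonal matrices, equipped with the $\ell^1$ norm. Let $P$ be the average of $P_\phi$ over $\Gamma$. Then
$$\operatorname{rank}P\le m,\qquad\|P\|\le1,\qquad\|P^n\|\ge\tfrac12 .$$

We use an elementary spectral convergence bound; sharper ones are in [16]. The matrix $P$ is annihilated by a monic polynomial of degree $m+1$ whose roots $\lambda_i$ have modulus at most $\rho(P)$. Apply Newton interpolation to $\lambda\mapsto\lambda^n$ at these roots. The $k$-th divided difference has modulus at most $\binom nk\rho(P)^{n-k}$, and each factor $P-\lambda_i$ has norm at most 2. Therefore
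$$\frac12\le\|P^n\|\le\sum_{k=0}^m\binom nk2^k\rho(P)^{n-k}\le(2n+1)^m\rho(P)^{n-m},$$
and so $-\ln\rho(P)\le N^{O(1)}/n$.

Every power of $P$ is an average of products of the $P_\phi$. The joint spectral radius of $\{P_\phi\}$ is thus at least $\rho(P)$, and it is at most $\hat\rho^{\,j}$. For large $N$,
$$1-\hat\rho\le1-\rho(P)^{1/j}\le\frac{N^{O(1)}}{nj}<\gamma e^{-N(E-4\varepsilon)} .\tag{19}$$
This proves Part 2. The limits in the theorem follow from Parts 1 and 2. ∎

### 5. Proof of Corollary III.4

The Berger–Wang theorem [17] states that the joint spectral radius of a finite set of matrices equals the supremum of $\rho(A_k\cdots A_1)^{1/k}$ over all finite products from the set. Apply it to $\{P_\phi\}$. By the strict inequality in (19), some finite sequence of rounds, repeated periodically, has rate at least $1-\gamma e^{-N(E-4\varepsilon)}$ per step on the invariant subspace of traceless diagonal matrices. The rate of the full product is at least this large, and it is at most $1-\gamma^N$.

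At least half of the steps use the identity, for which $\rho(WR(\mathbf u))=1-\gamma$. At the other steps, $\rho(WR(\mathbf u))\le1$. Hence $\rho_{\rm eff}\le\sqrt{1-\gamma}$. Rescaling $\varepsilon$ completes the proof. ∎
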